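# Learning Hypertrees From Few Rounds of Shortest Path Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of shortest path (SP) queries are needed to learn a hypertree of diameter at least 3 with $n$ vertices, $m$ edges and edge degree at most $\Delta$. The optimal number of queries, $\Theta(n\Delta\log_\Delta m)$, was previously attained by inserting vertices one at a time. We attain it deterministically in $O(\log_\Delta m\cdot\log\log\Delta+\log\log n)$ rounds, and with randomization in $O(\log_\Delta m)$ expected rounds, which is optimal. For binary hypertrees, the deterministic optimum is $\Theta(\log m+\min\{\sqrt m,\log\log n\})$ rounds. Their randomized $k$-round query complexity is $\Theta(n^2)$ for $k\le2$ and $\Theta(kn^{1+1/k})$ for $3\le k\le\log n$.

**Keywords:** Hypertree, Shortest path query, Adaptivity, Graph learning

## 1. Introduction

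A hidden structure can often be recovered from distances between its elements. Evolutionary trees are the classical example (Hein, 1989). When each distance comes from a slow experiment and many experiments can run at once, the number of successive batches matters alongside the number of experiments.

This paper concerns hypertrees and SP queries, each of which returns the distance between two chosen vertices. For evolutionary and ordinary trees of degree $\Delta$, the query complexity is $\Theta(n\Delta\log_\Delta n)$ (Brodal et al., 2001; King et al., 2003; Bastide and Groenland, 2025). Fallat et al. (2024) began the study of hypertrees. They proved quadratic lower bounds for non-adaptive learners, and their Theorem 11 learns binary hypertrees of diameter $d\ge3$ with $O(nd)$ adaptive queries, by a recursion of depth $O(d)$. Fallat et al. (2025) then obtained the optimal bound $\Theta(n\Delta\log_\Delta m)$ for every edge degree. Their algorithm handles the vertices successively, so it takes a linear or larger number of rounds.

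Rounds have been studied for related problems. Afshar et al. (2020) reconstruct ordinary trees of constant degree from $O(n\log n)$ ancestor queries in $O(\log n)$ rounds, using randomization, and do likewise for binary evolutionary trees with relative-distance queries. Trade-offs between rounds and queries are known for sorting (Alon et al., 1986) and for partitions (Black et al., 2025; Chakrabarty et al., 2026). We know of no such trade-off for hypertrees.

We first consider hyperpaths and show that even a second round does not remove the quadratic lower bound. From the third round on, the situation changes. For every $k\ge3$, a randomized learner identifies any hypertree of diameter at least 3 in $k$ rounds with $O(kn^{1+1/k}\Delta^{1-1/k})$ expected queries. This is tight for binary hypertrees whenever $k\le\log n$, and for every fixed $k$ whenever $\Delta\le n^{1/(k+1)}$. For example, three rounds and $O(n^{4/3})$ queries suffice for all binary hypertrees in question, whereas $nd$ can be quadratic.

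We then give two learners that use the optimal number of queries.

The first is deterministic and takes $O(\log_\Delta m\cdot\log\log\Delta+\log\log n)$ rounds. It thus keeps the query bound of Fallat et al. (2025) while reducing the number of rounds exponentially. On binary hypertrees it asks $O(n\log m)$ queries, where $\log m=O(d)$. For this class we also determine the best possible number of deterministic rounds, for all $n$ and $m$.

The second is randomized and takes $O(\log_\Delta m)$ expected rounds, however large $n$ is. No query-optimal learner can use asymptotically fewer.

## 2. Preliminaries

A hypergraph $H=(V,E)$ has $n$ vertices, and none of its edges contains another. The distance $d(u,v)$ is the least number of edges on a path from $u$ to $v$. The *degree* of an edge is the number of other edges it meets. A vertex is *private* if it lies in just one edge, and two vertices are *twins* if they lie in the same edges.

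Partition $V$ into classes of twins, not necessarily maximal, and write $[v]$ for the class of $v$. The resulting *skeleton* is the bipartite graph that joins each class to the edges containing it. We call $H$ a *hypertree* if it has a skeleton that is a tree. These are the $(\le n)$-hypertrees of Fallat et al. (2024), and the orderly hypertrees of Fallat et al. (2025), who introduced skeletons. Distinct vertices in one class have distance 1. Otherwise $d(u,v)$ is half the skeleton distance between $[u]$ and $[v]$. A private vertex may always be given a class of its own.

For $3\le\Delta\le m\le n$, let $\mathcal H(n,m,\Delta)$ consist of the hypertrees on $V$ with diameter at least 3, at most $m$ edges, and edge degrees at most $\Delta$. The choice $m=n$ places no restriction on the number of edges. The case $\Delta=3$ gives the *binary* hypertrees. Logarithms without a base are binary, and implied constants are absolute.

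### 2.1. Learning From SP Queries in Rounds

In each *round*, a learner submits a batch of SP queries and then receives all the answers. Unless stated otherwise, our learners know $V$ and $\Delta$ but not $m$. Our randomized learners are always correct, and we count their expected number of queries. Except in Theorem 18, our lower bounds apply to the expected number of queries of any learner that succeeds with probability at least $2/3$ on every target. Lower bounds involving $m$ assume $m\ge12$.

Our algorithms work on the following auxiliary problem.

**Definition 1** *A* placement *is a map $\varphi$ from a set of items to the nodes of a hidden rooted tree $T$, in which each node has at most $\Delta$ children. An item $x$ is* below *a node $u$ if $\varphi(x)$ is $u$ or a descendant of $u$. The learner knows the depth of each $\varphi(x)$. A query $(x,y)$ returns the depth $\lambda(x,y)$ of the lowest common ancestor of $\varphi(x)$ and $\varphi(y)$. To* learn *a set $Y$ of items means to determine $\lambda$ on $Y\times Y$.*

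Let $T(Y)$ consist of the root and its paths to the nodes of $\varphi(Y)$. Learning $Y$ determines $T(Y)$ and the positions of $Y$ in it.

Given $H\in\mathcal H(n,m,\Delta)$, fix a vertex $r$, with $[r]=\{r\}$ if $r$ is private. Root the skeleton at $[r]$, and obtain $T$ by deleting the classes that have no children. The items are the vertices $x\notin[r]$, and $\varphi(x)$ is the parent of $[x]$, at depth $2d(r,x)-1$. The items at an edge $e$ form its *thrust*, namely $e$ minus its parent class. Thrusts are nonempty because edges are not nested.

The degree bound directly limits each non-root node to $\Delta$ children. The same holds for the root, since some edge containing $r$ also meets an edge not containing $r$.

For distinct items with $d(r,x)\le d(r,y)$, we have
$$\lambda(x,y)=\min\{2d(r,x)-1,\ d(r,x)+d(r,y)-d(x,y)\}.\tag{1}$$
Indeed, if $[x]$ equals $[y]$ or is an ancestor of it, the first term is both the minimum and the correct value. Otherwise the two classes have the same lowest common ancestor as their parents, and the second term is its depth.

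**Lemma 2** *The target is determined by $[r]$, the distances to $r$, the function $\lambda$, and, for each item $x$ and each child $c$ of $\varphi(x)$, the distance from $x$ to one item below $c$. Consequently, any algorithm for placements with at most $m$ occupied nodes yields a learner for $\mathcal H(n,m,\Delta)$, using three more rounds and at most $(\Delta+2)n$ more queries.*

**Proof** The function $\lambda$ determines $T$ and the thrusts. If $y$ is below a child $c$ of $\varphi(x)$, then $x\in c$ iff $d(x,y)=d(r,y)-d(r,x)$. This determines the parent class of each edge, and hence the edge.

For the second claim, query any vertex $v$ with all others, and let $r$ be farthest from $v$. Then $d(v,r)\ge2$. Also $r$ is private: otherwise $[r]$ would have a child edge in the skeleton rooted at $[v]$, and its thrust would be farther away. Query $r$ with all vertices, simulate the placement algorithm by (1), and obtain the remaining distances in one round. ■

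Suppose that $\lambda(x,p)$ is known for all items $x$ and all $p$ in a set $P$ of *pivots*. We use the following terms.

- The *anchor* of $x$ is the deepest node of $T(P)$ that $x$ is below. The item is *settled* if its anchor is $\varphi(x)$.
- The *cell* at $u$ is the set of unsettled items with anchor $u$.
- A *branch* of this cell is the set of items below one child of $u$ outside $T(P)$.

The learner knows all anchors and cells. The cell at $u$ has at most $\Delta$ branches, and two of its items share a branch iff their $\lambda$-value exceeds the depth of $u$. For items that share no branch, $\lambda$ is the depth of the lowest common ancestor of their anchors. Thus a new pivot needs to be queried only within its cell, or within its branch if the branches are known.

## 3. Learning hyperpaths

The learner in Theorem 5 of Fallat et al. (2024) identifies hyperpaths with at least three edges in three rounds, using at most $3n-6$ queries. Removing one round makes the cost quadratic. The hyperpaths used below belong to every class $\mathcal H(n,m,\Delta)$.

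**Theorem 3** *Learning hyperpaths with three edges in two rounds requires $\Omega(n^2)$ SP queries.*

**Proof** Choose distinct vertices $u,p,x,w$ uniformly at random, and let $C$ contain the other vertices. The target has edges
$$\{u\}\cup C,\qquad C\cup\{p,x\},\qquad\{x,w\}.$$
Let $q$ be ten times the learner's worst-case expected cost, and stop the learner before it exceeds $q$ queries. It still succeeds with probability above $1/2$. Fix its random choices so that this remains true for our random target.

Call $\{u,p\},\{u,x\},\{u,w\},\{x,w\}$ *special*. Any other pair has distance 2 if it contains $w$, and distance 1 otherwise. The first batch contains a special pair with probability $O(q/n^2)$. If it contains none, the second batch equals a set determined by $w$ alone. This set contains $\{u,p\}$ with probability $O(q/n^2)$.

If $\{u,p\}$ is never queried, all answers agree with the hyperpath obtained by moving $p$ into $C$. The output on that hyperpath depends only on $u,x,w$, so it equals the target with probability at most $1/(n-3)$. Hence $1/2\le O(q/n^2)+1/(n-3)$. ■

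## 4. Learning partitions

To split a cell into branches, we must learn a partition by asking whether two items share a part. Fallat et al. (2024) met the same problem when learning hyperstars. For deterministic learners, we use the following result.

**Theorem 4 (Black et al. (2025), Theorem 1.1)** *For every $k\ge1$, a partition of $N$ items into at most $\Delta$ parts can be learned deterministically in $k$ rounds with at most $8N^{1+\varepsilon}\Delta^{1-\varepsilon}$ queries, where $\varepsilon=1/(2^k-1)$. In particular, $O(N\Delta)$ queries suffice in $O(\log\log N)$ rounds.*

For randomized learners, we need a bound on what a sample misses.

**Lemma 5** *Let $A_1,\dots,A_a$ be disjoint subsets of $U$. Draw $D$ elements of $U$ independently and uniformly, and let $R$ be the union of the sets that receive no draw. Then $\mathbb E|R|^2\le(a|U|/D)^2$.*

**Proof** Put $p_i=|A_i|/|U|$. Both $A_i$ and $A_j$ are missed with probability at most $e^{-D(p_i+p_j)/2}$, even if $i=j$. Thus $\mathbb E|R|^2\le|U|^2(\sum_ip_ie^{-Dp_i/2})^2$, and each summand is at most $1/D$. ■

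All draws below are independent and uniform. The next algorithm is due to Chakrabarty et al. (2026); we need its cost in expectation.

**Corollary 6** *A partition of $N$ items into at most $\Delta$ parts can be learned in three rounds with $O(N\Delta)$ expected queries.*

**Proof** Query all pairs among $\lceil\sqrt{N\Delta}\rceil$ draws. Next, query one member of each discovered part with all items. Finally, query all pairs of unclassified items. Lemma 5 bounds the expected cost of the last round by $N\Delta$. ■

## 5. Learning hypertrees in $k$ rounds

We begin with lower bounds. As in Bastide and Groenland (2025), positions in a tree are encoded by words. Our hard instances position many vertices independently, so it is enough to analyze the search for one word.

Fix integers $b\ge2$, $a\ge0$ and $h\ge1$, and put $t=b2^a$. A *word* has the form $\alpha_1\beta_1\alpha_2\cdots\beta_{h-1}\alpha_h$, where each $\alpha_i$ is a symbol in $\{1,\dots,b\}$ and each $\beta_i$ consists of $a$ binary symbols. There are $M=bt^{h-1}$ words. A searcher may query any word and is told the length of its longest common prefix with a hidden word $z$.

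**Lemma 7** *Suppose that a $k$-round searcher identifies a uniformly random word with probability at least $2/3$. For every integer $\theta\ge0$, its expected number $q$ of queries satisfies $q\ge(h-k\theta)bt^\theta/24$.*

**Proof** A *gate* is a prefix $\alpha_1\beta_1\cdots\alpha_g\beta_g$ with $0\le g<h$. A value $\alpha$ has been *tried* at gate $v$ if some query so far starts with $v\alpha$. A gate of $z$ is *passed* once the value of $z$ has been tried there, or at least $b/2$ values have. The passed gates form an initial segment of the $h$ gates of $z$.

After each round, announce the first unpassed gate $v$, if there is one. All words that continue $v$ with an untried value produce the same answers and announcements. So, given the history and the searcher's random choices, $z$ is uniform among these words. More than $b/2$ values at $v$ are untried.

Suppose the next round has $q'$ queries and passes $J$ new gates. For $j\ge2$, consider the $j$th gate of $z$, counting $v$ as the first, if it exists. It is uniform among more than $t^{j-1}/2$ gates at which nothing has been tried. Given that it equals $w$, it is passed with probability at most $2q_w/b$, where $q_w$ queries of the round start with $w$. Hence
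$$\Pr[J\ge j]\le\frac{4q'}{bt^{j-1}}\qquad(j\ge2).$$
Let $S$ be the final number of passed gates. For $\theta\ge1$, summing over $j>\theta$ and over the rounds gives
$$\mathbb E\max\{S-k\theta,0\}\le\frac{8q}{bt^\theta}.\tag{2}$$

This also holds for $\theta=0$. The terms with $j\ge2$ contribute at most $4q/b$. A round tries the correct value at $v$ with probability at most $2q'/b$, which contributes at most $2q/b$ in total. If $v$ is passed otherwise, at least $b/2$ queries first differ from $z$ right after $v$. Such gates contribute at most another $2q/b$.

If $S<h$, the searcher is correct with conditional probability at most $1/2$. Therefore $\Pr[S=h]\ge1/3$, and (2) proves the claim. ■

Part (a) of the next theorem is the bound of Fallat et al. (2025). We include it because we need it for randomized learners.

**Theorem 8** *Every $k$-round learner for $\mathcal H(n,m,\Delta)$ requires*

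*(a) $\Omega(n\Delta\log_\Delta m)$ queries;*

*(b) $\Omega(knm^{1/k})$ queries, if $k\le\log m$;*

*(c) $\Omega(n\Delta(m/\Delta)^{1/k})$ queries, if $\Delta^{k+1}\le m$.*

**Proof** Choose word parameters with $b\le\Delta-1$ and $M\le m/6$. Create a vertex $c_\sigma$ for each nonempty prefix $\sigma$, and a vertex $p_\sigma$ for each word $\sigma$. For every prefix $\sigma$, including the empty one, create an edge $e_\sigma$. It contains $c_{\sigma'}$ for each one-symbol extension $\sigma'$ of $\sigma$, as well as $c_\sigma$ and $p_\sigma$ where these exist.

This uses fewer than $2M$ edges and fewer than $3M\le n/2$ vertices. Add each remaining vertex $x$ to $e_{z_x}$, for an independent uniformly random word $z_x$. The result belongs to $\mathcal H(n,m,\Delta)$.

Fix one such $x$. A searcher for $z_x$ can generate the other words itself and simulate the learner. Distances not involving $x$ do not depend on $z_x$. The distance from $x$ to $y$, $p_\sigma$ or $c_\sigma$ follows from one query, namely $z_y$, $\sigma$ or any word extending $\sigma$, respectively. A correct output reveals $z_x$. Lemma 7 therefore bounds the expected number of SP queries involving $x$. Summing over $x$ counts each query at most twice, so the learner needs
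$$\Omega\big(n(h-k\theta)bt^\theta\big)$$
queries. It remains to choose the parameters.

For (a), take $b=t=\min\{\Delta-1,\lfloor m/6\rfloor\}$, $h=\lfloor\log_b(m/6)\rfloor$ and $\theta=0$.

For (b), take $b=t=2$ and $h=\lfloor\log(m/6)\rfloor$. If $k\le h$, put $\theta=\lfloor h/k\rfloor-1$. Then $h-k\theta\ge k$ and $2^\theta=\Omega(m^{1/k})$. If $k>h$, then $k=O(h)$ and $m^{1/k}=O(1)$, so $\theta=0$ suffices.

For (c), part (b) covers $\Delta<12$. Otherwise take $b=\lfloor\Delta/6\rfloor$, $h=k+1$ and $\theta=1$. Let $t$ be the largest number $b2^a$ not exceeding $(m/\Delta)^{1/k}$, which exists because $(m/\Delta)^{1/k}\ge\Delta$. ■

The upper bound uses random pivots, as in randomized parallel sorting.

**Algorithm 1** *Given a set of items and integers $k,D\ge1$, start with $P=\emptyset$.*

1. *In each of the first $k-1$ rounds, draw $D$ new pivots from every nonempty cell, and query them with all items of that cell.*
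2. *In round $k$, query each item $x$ with all items in the cell at its anchor. If $x$ is settled, also query it with one pivot below each child of $\varphi(x)$ in $T(P)$.*

This algorithm learns its input set. Its analysis uses the leave-one-out argument of Gärtner and Welzl (2001).

**Lemma 9** *Let $A$ be a subset of the cell at the anchor of $x$, and let $U\supseteq A$. Draw $D$ elements of $U$, and make those in $A$ pivots. Let $A'$ be the part of $A$ in the cell at the new anchor of $x$. Then $\mathbb E|A'|\le\Delta|U|/(D+1)$.*

**Proof** Make $D+1$ draws. Call a draw *critical* if it belongs to the set $A'$ defined by the other $D$. By symmetry, the expected number of critical draws is $(D+1)\mathbb E|A'|/|U|$.

Ignore draws outside $A$, and let $u$ be the anchor of $x$ when all draws are used. If omitting some draw changes this anchor, that draw is the only one below $u$, and no other draw is critical. Otherwise each critical draw is the only draw below some child of $u$. In both cases at most $\Delta$ draws are critical. ■

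In Algorithm 1, take $A=U$ to be the whole cell at the anchor of $x$. Pivots from other cells affect neither this anchor nor $A'$, and $A'$ is the whole next cell. So for $N$ items, the cell that $x$ is queried with in round $k$ has expected size at most $N(\Delta/D)^{k-1}$. With $D=\lceil\Delta(N/\Delta)^{1/k}\rceil$, the expected total cost is
$$O\big(N\Delta+kN^{1+1/k}\Delta^{1-1/k}\big).\tag{3}$$

Applying Lemma 2 directly would spend three extra rounds and give the wrong exponent. We therefore overlap those rounds with Algorithm 1. The difficulty is that an arbitrary root $r$ may have many unidentified twins, for which (1) fails.

**Theorem 10** *For every $k\ge3$, the class $\mathcal H(n,n,\Delta)$ can be learned in $k$ rounds with $O(kn^{1+1/k}\Delta^{1-1/k})$ expected SP queries.*

**Proof** Put $\tau=(n/\Delta)^{1/k}\ge1$ and $D=\lceil\Delta\tau\rceil$. The claimed bound is $O(kn\Delta\tau)$. Choose any vertex $r$. Call a vertex *far* if its distance to $r$ is at least 2, and *near* otherwise. The near vertices are those in the *root edges*, the edges containing $r$. The learner carries out four tasks concurrently.

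First, it learns the far vertices. In round 1, it draws $D$ vertices from $V$, and queries them and $r$ with all of $V$. The far draws become pivots. It then continues with rounds $2,\dots,k$ of Algorithm 1 on the far vertices. Cells will contain far vertices only.

Second, it finds $[r]$. In round 2, it queries a vertex $w$ with $d(r,w)=2$ with all of $V$. Let $e_0$ be the root edge above $w$. A near vertex $x$ lies in $e_0$ iff $d(w,x)\le2$. Let $W$ contain the other near vertices. If $W=\emptyset$, then $r$ is private and $[r]=\{r\}$. Otherwise, round 3 queries some $y\in W$ with all of $e_0$, and the vertices at distance 1 form $[r]$.

Third, it relates near vertices to far ones. Pivots drawn from the cell at the root are also queried with all near vertices. Any other pivot is below the same root edge as an earlier pivot. Thus the anchors of the vertices in $W$ are known before round $k$. All vertices of $e_0$ are treated as items at $e_0$, whose anchor is known from the distances to $w$. This is correct except for the members of $[r]$, whose queries are merely wasted.

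In round $k$, step 2 of Algorithm 1 is applied to near vertices too. This determines $\lambda$ between near items and far items. All items below a child of an edge are far, so step 2 also supplies every distance required by Lemma 2. By Lemma 9, with $U=V$ in round 1, the expected cost of step 2 per vertex is at most $\Delta+n/\tau^{k-1}=\Delta+\Delta\tau$. Every earlier round costs $O(nD)$.

Fourth, it determines $\lambda$ between near items, which amounts to partitioning $W$ into thrusts. Two vertices of $W$ share a thrust iff their distance is at most 1. So after round 2, every thrust in $W$ that contains a first-round draw is known. The union $R$ of the others satisfies $\mathbb E|R|^2\le(n/\tau)^2$ by Lemma 5. The learner runs a separate copy of Algorithm 1 on $R$ in the remaining $k-2$ rounds. By (3) and Jensen's inequality, its expected cost is
$$O\Big(n\Delta+k\,\frac n\tau\,\Delta\Big(\frac n{\tau\Delta}\Big)^{1/(k-2)}\Big)=O\big(kn\Delta\,\tau^{1/(k-2)}\big)=O(kn\Delta\tau).$$
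Lemma 2 now identifies the target. ■

Combining Theorems 3, 8 and 10 gives the following trade-off.

**Corollary 11** *The randomized $k$-round query complexity of binary hypertrees of order $n$ and diameter at least 3 is $\Theta(n^2)$ for $k\le2$, and $\Theta(kn^{1+1/k})$ for $3\le k\le\log n$. For fixed $k\ge3$ and $\Delta\le n^{1/(k+1)}$, that of $\mathcal H(n,n,\Delta)$ is $\Theta(n^{1+1/k}\Delta^{1-1/k})$, with constants depending on $k$.*

## 6. Learning hypertrees with the optimal number of queries

We now minimize rounds subject to a budget of $O(n\Delta\log_\Delta m)$ queries. Our first tool is a batched form of the separator searches used by Brodal et al. (2001) and Fallat et al. (2025).

**Lemma 12** *Let $Y$ be a nonempty learned set, $x$ an item, and $s\ge2$ an integer. All values $\lambda(x,y)$, $y\in Y$, can be found in $O(1+\log_s|Y|)$ rounds with at most $s+\Delta$ queries each.*

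**Proof** It suffices to find the deepest node of $T(Y)$ that $x$ is below. If $y$ is below $v$, then $x$ is below $v$ iff $\lambda(x,y)$ is at least the depth of $v$.

The *weight* of a node is the number of items of $Y$ below it. Maintain a node $u$ that $x$ is below, initially the root. Call a node in the subtree of $u$ *heavy* if its weight exceeds $1/s$ times that of $u$. The heavy nodes form a subtree with fewer than $s$ leaves. Querying one item below each leaf identifies the deepest heavy node $v$ that $x$ is below.

Next, query one item below each child of $v$ in $T(Y)$. If $x$ is below none of these children, return $v$. Otherwise continue from the appropriate child. The weight has dropped by a factor of at least $s$. ■

Repeated merging now gives a fast algorithm that asks too many queries.

**Lemma 13** *For integers $s\ge2$ and $j\ge1$, any $N\le s^j$ items can be learned deterministically in $O(j^2)$ rounds with $O(Ns(s+\Delta)j^2)$ queries.*

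**Proof** Start with singletons. In each of $j$ stages, merge the learned sets in disjoint bundles of at most $s$ sets. To merge a bundle, apply Lemma 12 in parallel to each item and each other set in the bundle. A stage takes $O(j)$ rounds and $O(Ns(s+\Delta)j)$ queries. ■

We can afford this algorithm on a small subset, from which we then select good pivots. The selection adapts the regular sampling of Shi and Schaeffer (1992) from sorted lists to trees.

**Lemma 14** *Any $N$ items can be learned deterministically with $O(N\Delta(1+\log_\Delta N))$ queries in $O((1+\log_\Delta N)\log\log\Delta)$ rounds.*

**Proof** We may assume $\Delta\ge2^{32}$, since raising $\Delta$ to this value affects only constants.

Write $Y_u$ for the items of $Y$ below $u$. A learned set $Y$ can be listed in depth-first order, so that each $Y_u$ is an interval. To *thin $Y$ by $K$* means to keep positions $K,2K,\dots$ of this list. The resulting set $Z$ satisfies
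$$|Z|\le|Y|/K\qquad\text{and}\qquad|Y_u|<K(|Z_u|+1)\quad\text{for every node }u.\tag{4}$$

Let $X$ be the input, and write $N=\Delta^\ell$. If $\ell\le1$, query all pairs. Otherwise put
$$j=\lceil16\ell^{1/3}\rceil,\qquad s=\lceil N^{1/j}\rceil,\qquad K=s^2,\qquad G=\lceil\sqrt N\rceil,$$
and proceed as follows.

1. Split $X$ into at most $G$ groups of size at most $G$. Learn them recursively, in parallel.
2. Thin each group by $K$. Learn the union $Z$ of the results by Lemma 13.
3. Thin $Z$ by $G$ to obtain the pivot set $P$. Apply Lemma 12 in parallel to each pivot and each group. This gives $\lambda$ on $P\times X$.
4. Split the cells into branches by Theorem 4. Learn the branches recursively, in parallel.

This learns $X$. We have $|Z|\le N/K$, and step 3 performs at most $|P|G\le N/K$ searches. Steps 2 and 3 therefore take $O(j^2)$ rounds and $O(N\Delta j^2)$ queries. Splitting the cells takes $O(\log\ell+\log\log\Delta)$ rounds and $O(N\Delta)$ queries.

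If no pivot is below $u$, then $|Z_u|<G$ by (4). Summing (4) over the groups gives $|X_u|<K(|Z_u|+G)<2KG$. Thus all groups and branches have size at most
$$2KG\le16\,\Delta^{\ell/2+\ell^{2/3}/8}\le\Delta^{g(\ell)},\qquad\text{where }g(\ell)=\frac\ell2+\frac{\ell^{2/3}}4\le\frac{3\ell}4.$$

Measure queries in units of $|X|\Delta$ and rounds in units of $\log\log\Delta$. Let $f(\ell)$ be the worst-case cost, in either measure, over inputs with at most $\Delta^\ell$ items. Then $f(\ell)=O(1)$ for $\ell\le1$. The groups are disjoint, as are the branches, so for $\ell>1$,
$$f(\ell)\le2f(g(\ell))+O(\ell^{2/3}).$$

Put $\ell_0=\ell$ and $\ell_{i+1}=g(\ell_i)$, and let $I$ be the first index with $\ell_I\le1$. The sequence decreases geometrically, so $\sum_{i<I}\ell_i^{-1/3}=O(1)$. From $2\ell_{i+1}=\ell_i(1+\ell_i^{-1/3}/2)$ we get $2^i\ell_i=O(\ell)$ for all $i\le I$. Since $\ell_I>1/2$,
$$f(\ell)=O\Big(2^I+\sum_{i<I}2^i\ell_i\cdot\ell_i^{-1/3}\Big)=O(\ell).\qquad■$$

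To replace $\log_\Delta n$ by $\log_\Delta m$, we discard items that are found to share a node.

**Theorem 15** *The class $\mathcal H(n,m,\Delta)$ can be learned deterministically with $O(n\Delta\log_\Delta m)$ SP queries in $O(\log_\Delta m\cdot\log\log\Delta+\log\log n)$ rounds. The learner need not know $m$.*

**Proof** Apply Lemma 2, and again raise $\Delta$ to $2^{32}$ if necessary. To learn a set $Y$ with $|Y|\le\Delta$, query all pairs.

Otherwise split $Y$ into $\lceil|Y|^{1/4}\rceil$ blocks of size at most $\lceil|Y|^{3/4}\rceil\le|Y|^{4/5}$, and learn them recursively in parallel. From each block, keep one item per occupied node. The kept items form a set $R$ with $|R|\le2m|Y|^{1/4}$, and learning $R$ suffices to learn $Y$. If $|R|\le|Y|^{1/3}$, query all pairs in $R$. Otherwise use Lemma 14. The latter case implies $|Y|<(2m)^{12}$.

Charge the queries of each call equally to its items. Along a chain of nested calls, $\log|Y|$ decreases geometrically, so the chain has length $O(\log\log n)$. Its last call charges $O(\Delta)$ per item. The other calls that query all pairs charge at most $|Y|^{-1/3}$ each, and these charges sum to $O(1)$. Over the calls that use Lemma 14, the values $\log_\Delta|Y|>1$ sum to $O(\log_\Delta m)$. Both bounds follow. ■

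**Remark 16** *Advance knowledge of $\Delta$ can be dropped at the cost of a factor $O(\log\Delta)$ in the number of rounds. Try the guesses $\Delta'=4,8,16,\dots$ in turn. Abandon a guess if Lemma 12 meets a node with more than $\Delta'$ children. Also abandon it if the partition algorithm exceeds its budget, returns more than $\Delta'$ parts, or fails a check in which one member of each part is queried with the whole cell. The placement algorithm relies on the degree bound nowhere else, so a completed run is correct. The query bounds of the runs grow geometrically, and their sum remains $O(n\Delta\log_\Delta m)$.*

Randomization removes both double logarithms from Theorem 15.

**Theorem 17** *The class $\mathcal H(n,m,\Delta)$ can be learned with $O(n\Delta\log_\Delta m)$ expected SP queries in $O(\log_\Delta m)$ expected rounds, without knowledge of $m$. Every learner with this query complexity needs $\Omega(\log_\Delta m)$ rounds.*

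**Proof** Apply Lemma 2. We first describe a procedure whose bounds have $\log_\Delta n$ in place of $\log_\Delta m$.

Starting with no pivots, split the items into branches by Corollary 6. In each subsequent phase, draw $\Delta$ pivots from every branch, query them with that branch, and split the new cells into branches. A phase takes four rounds and $O(n\Delta)$ expected queries.

Consider $\Delta+1$ draws from the branch of $x$. A draw $y$ lies in the new branch of $x$ defined by the other draws only if $\lambda(x,y)>\lambda(x,y')$ for every other draw $y'$. At most one draw has this property. As in Lemma 9, each phase therefore divides the expected size of the branch of $x$ by at least $\Delta+1$, where the size counts as zero once $x$ is settled. After $\lceil\log_\Delta n\rceil$ phases, finish by querying all pairs within branches, at expected cost at most $n$.

The actual learner begins by querying all pairs among $\lceil\sqrt n\rceil$ draws. It keeps one draw per node as a pivot, so there are at most $m$ pivots. It applies Lemma 12 to every item and the pivot set, with $s=\Delta$. This stays within the claimed bounds. By Lemma 5, applied to the occupied nodes, the set $R$ of unsettled items has $\mathbb E|R|\le m\sqrt n$.

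It remains to learn $R$. If $|R|\le n^{3/4}$, Algorithm 1 does so in three rounds with $O(n\Delta)$ expected queries, by (3). Otherwise use the procedure above. This happens with probability at most $\min\{1,mn^{-1/4}\}$. Considering $n\le m^8$ and $n>m^8$ separately shows that
$$\min\{1,mn^{-1/4}\}\log_\Delta n=O(\log_\Delta m),$$
which proves the upper bound.

For the lower bound, suppose that $k\le\log_\Delta m$ rounds suffice, and put $\rho=(\log_\Delta m)/k$. Theorem 8(b) gives $k\Delta^\rho=O(\Delta k\rho)$. Hence $\Delta^{\rho-1}=O(\rho)$ and $\rho=O(1)$. The bound extends to the expected rounds of an always-correct learner, by stopping it after three times that many rounds. ■

Deterministic learners cannot match Theorem 17 when $n$ is much larger than $m$. For binary hypertrees we can determine their optimal number of rounds. The adversary below maintains an independent set in the query graph, following Valiant (1975) and Black et al. (2025).

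**Theorem 18** *Suppose that $m$ is known. The least number of rounds in which $\mathcal H(n,m,3)$ can be learned deterministically with $O(n\log m)$ SP queries is*
$$\Theta\big(\log m+\min\{\sqrt m,\log\log n\}\big).$$

**Proof** In view of Theorem 15, the upper bound only requires an $O(\sqrt m)$-round learner. Apply Lemma 2, split the items into at most $\lceil n/m^2\rceil$ blocks of size at most $m^2$, and learn the blocks by Lemma 14. If $n\le m^2$, we are done. Otherwise keep one item per occupied node in each block, leaving at most $2n/m$ items.

Now use a deepest item of every cell as a new pivot in each round, in the spirit of the longest-path recursion of Fallat et al. (2024). A cell has at most three branches. So within three rounds, the branch of any unsettled item $x$ receives a pivot, which is a deepest item of that branch. If this pivot lies $\eta$ levels below the anchor, it adds $\eta$ nodes to $T(P)$, and the next branch of $x$ has a smaller value of $\eta$. Since $T$ has at most $2m$ nodes, every item is settled within $O(\sqrt m)$ rounds. These rounds use $O(n)$ queries in total.

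For the lower bound, consider a deterministic $k$-round learner asking at most $qn$ queries, where $q\ge1$. Put $h=2k+3$. We claim that
$$(k+1)h>m\qquad\text{or}\qquad(40h^2q)^{2^k}>n.\tag{5}$$
Suppose that both inequalities fail.

The adversary builds an ordinary tree $F$ containing a path $z_1,\dots,z_h$, rooted at $z_1$, and distributes $V$ over its nodes, leaving none empty. Each edge of $F$ yields a hyperedge consisting of the vertices at its two ends. Split $V$ into $h$ layers of size at least $n_0=\lfloor n/h\rfloor$. Layer $j$ will be placed at depth $j-1$.

Define $n_{i+1}=\lfloor n_i^2/(10hqn)\rfloor$ and $y_i=20hqn/n_i$. Then $y_0\le40h^2q$, and $y_i^2\le n$ implies $y_{i+1}\le y_i^2$. Hence $y_i\le n$, and so $n_i\ge2$, for all $i\le k$.

After round $i$, the adversary has a set $U_i$ reserved for the subtree of $z_{2i+1}$. It consists of at least $n_i$ vertices from each layer $j>2i$, and no pair in it has been queried. All other vertices have been placed outside this subtree. Initially $U_0=V$.

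When batch $i+1$ arrives, each layer $j>2i+2$ has at least $n_i/2$ vertices of $U_i$ that occur in at most $4qn/n_i$ queries so far. From these, greedily choose $n_{i+1}$ per layer so that no chosen pair has been queried. This is possible because each choice excludes at most $5qn/n_i$ vertices, and $hn_{i+1}\cdot5qn/n_i\le n_i/2$. The chosen vertices form $U_{i+1}$.

Place layers $2i+1$ and $2i+2$ of $U_i$ at $z_{2i+1}$ and $z_{2i+2}$. Place the rest of $U_i\setminus U_{i+1}$ on a new path attached to $z_{2i+2}$, with one node per layer. These nodes are nonempty since $n_{i+1}<n_i$. The distance from a placed vertex to a member of $U_{i+1}$ depends only on that member's layer, so the entire batch can be answered.

After round $k$, place the first two layers of $U_k$ at $z_{h-2}$ and $z_{h-1}$. The last layer can either go entirely to $z_h$ or be split between two children of $z_{h-1}$. Both choices agree with all answers. In both, $F$ has at most $(k+1)h\le m$ edges, diameter at least 3, maximum degree 3, and no adjacent nodes of degree 3. The two hypertrees thus belong to $\mathcal H(n,m,3)$, contradicting the learner's correctness. This proves (5).

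For $q=O(\log m)$, (5) gives $k=\Omega(\sqrt m)$ or $k\ge\log\log n-O(\log\log m)$. Together with $k=\Omega(\log m)$ from Theorem 17, this proves the lower bound. ■

## 7. Conclusions

The optimal query complexity of learning hypertrees can be attained with little adaptivity. We determined the necessary number of rounds for randomized learners at every edge degree, and for deterministic learners on binary hypertrees. For binary hypertrees we also obtained the full randomized trade-off, in which subquadratic learning first becomes possible with three rounds.

Three questions remain open. We do not know whether the factor $\log\log\Delta$ in Theorem 15 is necessary. We have not determined the deterministic query complexity for a fixed number $k\ge3$ of rounds. Finally, Theorems 8 and 10 leave a gap when $k$ and $\Delta$ both grow, and when $\Delta$ is much larger than $n^{1/(k+1)}$.

## Appendix A. Overview of Notation

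| Symbol | Meaning |
|---|---|
| $n$ | number of vertices |
| $m$, $\Delta$ | bounds on the number of edges and on the edge degree |
| $k$ | number of rounds |
| $[v]$ | class of $v$ in the skeleton |
| $\varphi(x)$ | node at which item $x$ is placed |
| $\lambda(x,y)$ | depth of the lowest common ancestor of $\varphi(x)$ and $\varphi(y)$ |
| $T(P)$ | subtree spanned by the root and the pivots $P$ |
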